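# Sharp Rates for Networked Binary Classification on Arbitrary DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

In networked binary classification, each agent of a directed acyclic graph (DAG) sees some of the features, fits a logistic model to them and to its parents' logits, and forwards its own logit. Suppose the DAG contains a path of $D$ agents on which any $M$ consecutive agents see all features. Bateni et al. bounded the final excess loss by $O(M/\sqrt D)$, and later by $O(M^2/D)$, which is the right order when the DAG is a bare path.

Under the same hypotheses, we determine the worst-case excess loss of *every* DAG up to a factor $O(\log^3M)$. The rate is governed by a combinatorial quantity that we call the energy of the network. For natural networks we remove the logarithms. If each agent hears its $w<M$ predecessors, the rate is $\Theta(M^2/(wD))$. Two well-chosen parents per agent give $\Theta(M/D)$, and no DAG does better. At both extremes we find the exact leading term: it is $B^2\lfloor M^2/4\rfloor/(8D)$ for the bare path and $B^2(M-1)/(8D)$ for the complete DAG, where $B$ is the product of the coefficient and feature bounds. Least squares on the complete DAG has error $O(M^2/D^2)$, so classification is polynomially slower than regression there.

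## 1 Introduction

When can a group recover information that is scattered among its members, if they share only their conclusions? The social learning literature asks this about a single unknown state, for agents who average opinions (DeGroot, 1974; Golub and Jackson, 2010) or act in sequence (Banerjee, 1992). Kearns, Roth, and Ryu (2026) asked it about supervised learning. Their agents sit on a DAG and run least squares on local features and on their parents' predictions.

Bateni et al. (2026a) carried this model over to classification, with agents that minimize binary cross-entropy (BCE) and pass logits. They proved excess loss $O(M/\sqrt D)$ for any DAG containing an $M$-covered path of $D$ agents. The best bound since then is $O(M^2/D)$, due to Bateni et al. (2026b), who also gave a lower bound of the same order on a bare path. Both upper bounds use only the edges of the covered path. They leave open how fast a given network aggregates information.

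### 1.1 Our Contributions

We keep the protocol and hypotheses of Bateni et al. (2026a, Theorem 3.8). Let $W(G,M,B)$ be the worst-case excess loss on a DAG $G$, where $B=B_{p^*}B_X$ is the product of their two boundedness constants.

Assign to each agent a number $\theta_v\in[-1,1]$, so that both $1$ and $-1$ occur among any $M$ consecutive agents of the covered path. Charge $(\theta_u-\theta_v)^2$ for each edge $u\to v$. The *energy* $\mathcal E(G,M)$ is the cost of the most expensive directed path, minimized over $\theta$. Our main result is that, for absolute constants $c,C>0$ and all $G,M,B$,
$$
c\,\min\Big\{1,\frac{B^2}{1+\mathcal E(G,M)}\Big\}\;\le\; W(G,M,B)\;\le\; C\log^3\! M\cdot\min\Big\{1,\frac{B^2}{1+\mathcal E(G,M)}\Big\}.
$$

The table gives sharper results for specific networks, for fixed $B$ and $D/M^2\to\infty$.

| Network | Bateni et al. (2026b) | This paper |
|---|---|---|
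| Bare path | $\Theta(M^2/D)$ | $(1+o(1))\,B^2\lfloor M^2/4\rfloor/(8D)$ |
| Path with all edges spanning a multiple of $M$ | $O(M^2/D)$ | $(1+o(1))\,B^2\lfloor M^2/4\rfloor/(8D)$ |
| Each agent hears its $w<M$ predecessors | $O(M^2/D)$ | $\Theta(B^2M^2/(wD))$ |
| Each agent hears its predecessor and the first agent of its block of $M$ | $O(M^2/D)$ | $\Theta(B^2M/D)$ |
| Complete DAG | $O(M^2/D)$ | $(1+o(1))\,B^2(M-1)/(8D)$ |

The second and fourth rows show that the number of edges does not determine the rate.

**Upper Bounds.** We apply an inversion to the agents' residuals (Lemma 3.2). After the inversion, every edge increases the reciprocal of the excess loss in proportion to its squared length, and coverage prevents the residuals from staying in a small ball. All our upper bounds follow from these two facts (Theorem 3.6). In particular, every DAG satisfies
$$
L(z_D)-L(z^*)\le \frac{B^2\lfloor M^2/4\rfloor}{8(D-2)},
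$$
and the leading constant is optimal for every $M\ge2$.

**Lower Bounds and Hard Instances.** We turn any admissible assignment $\theta$ on any DAG into a well-specified logistic instance whose final loss is about $B^2/2$ divided by the cost of $\theta$ (Theorem 4.4). Each agent's logit has a large spike on a rare event. These spikes stop later agents from gaining anything by combining their parents. As a consequence, every DAG has worst-case loss $\Omega(\min\{1,B^2M/D\})$.

The instances depend on the network, have about two features per agent in total, and let an agent observe many of them. We do not know whether the factor $\log^3M$ can be removed for general DAGs.

### 1.2 From Regression to Classification

On a bare path, regression and classification have the same worst-case order. Bateni et al. (2026b) prove their classification lower bounds by showing that, on Gaussian instances, logistic agents follow least-squares agents up to scale.

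This agreement fails on richer networks. On the complete DAG, least squares has excess error $O(B^2M^2/D^2)$ (Proposition A.1), whereas logistic agents can be held to order $B^2M/D$. Our lower bound therefore cannot be transferred from regression. It uses the fact that the logistic loss grows only linearly on a confident mistake.

### 1.3 Related Work

The closest work is Bateni et al. (2026b). We borrow from their hard instance the idea of features with a large shared component and a small informative one. They also prove geometric convergence for each fixed distribution, so hard instances must vary with $D$. They and Pal (2026) prove $\Omega(\sqrt{M/D})$ for the cyclic instance of Kearns et al. when $D<M^2$.

Two earlier results treat general networks, both for regression. Kearns et al. (2026, Theorem 5.9) give a lower bound for DAGs with one feature per agent and depth below the dimension $d$, on an instance whose coefficient norm grows with $d$. Bateni et al. (2026c) let a designer choose both the graph and the allocation, and obtain exact aggregation at depth $O(d\log d)$. Their networks broadcast a current prediction to observers of all features, as our two-parent network does. Their analysis also divides least-squares predictions by their squared norms, a relative of our inversion. Our bounds do not depend on $d$, and the allocation is adversarial subject to coverage.

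Several of our tools come from other areas. Tracking the reciprocal of the error is standard for coordinate descent (Beck and Tetruashvili, 2013). Prescribing a trajectory and then building an objective that realizes it is the approach of performance estimation (Taylor et al., 2017; Kamri et al., 2022). The weights in Lemma 3.3 come from one-dimensional balayage (Chacon and Walsh, 1976).

## 2 Preliminaries

### 2.1 Binary Classification and Logistic Regression

A distribution generates features $x\in\mathbb R^d$ and a label $y\in\{0,1\}$. Write $\langle f,g\rangle=\mathbb E[fg]$, $\|f\|^2=\langle f,f\rangle$, and $\sigma(t)=1/(1+e^{-t})$. A logit $z$ predicts $\sigma(z)$ and has loss
$$
L(z)=\mathbb E[\log(1+e^z)-yz].
$$

We assume that $\|x_l\|\le B_X$ for all $l$, and that $L$ has a minimizer $z^*=\sum_l\alpha_lx_l$ over the span of the features with $\|\alpha\|_1\le B_{p^*}$. Rescaling the features changes no span, so we normalize to
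$$
\|x_l\|\le1,\qquad \|\alpha\|_1\le B:=B_{p^*}B_X .
$$
On the feature span, $L$ is strictly convex and has a minimizer. It is therefore coercive, and has a unique minimizer on every subspace.

Let $\mathrm{Ent}$ be the binary entropy and $\mathrm{kl}$ the Bernoulli Kullback–Leibler divergence. Put $\mathrm{KL}(p\|q)=\mathbb E\,\mathrm{kl}(p\|q)$. Since $\mathrm{Ent}'=-\sigma^{-1}$, Taylor's theorem gives, for some $\xi$ between $p$ and $q$,
$$
\mathrm{kl}(p\|q)=\mathrm{Ent}(q)-\mathrm{Ent}(p)-\sigma^{-1}(q)(p-q)=\frac{(p-q)^2}{2\xi(1-\xi)}. \tag{1}
$$

### 2.2 Distributed Learning Setup

The agents form a finite DAG $G=(V,E)$ with a distinguished path $A_1\to\dots\to A_D$. We refer to $A_t$ by its index $t$. Agents with no directed path to $A_D$ do not affect it, and we delete them.

Agent $v$ observes the features indexed by $S_v\subseteq[d]$. Fix $2\le M\le D$. A *window* is a set of $M$ consecutive path agents. The *blocks* are the $\lfloor D/M\rfloor$ disjoint windows $\{jM+1,\dots,jM+M\}$. The path is *$M$-covered* if every feature is observed in every window.

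### 2.3 Sequential Learning Protocol

The inputs of agent $v$ are its own features and its parents' logits. In topological order, each agent outputs the minimizer $z_v$ of $L$ over the span of its inputs. Put
$$
p_v=\sigma(z_v),\qquad p^*=\sigma(z^*),\qquad r_v=p^*-p_v,\qquad e_v=L(z_v)-L(z^*).
$$
Then $W(G,M,B)$ is the supremum of $e_D$ over all dimensions, all distributions as above, and all allocations that make the path $M$-covered.

**Lemma 2.1** (Bateni et al., 2026a, Lemmas 3.1, 3.3 and 3.4). *Let $z$ minimize $L$ over a subspace $U$ of the feature span, and let $p=\sigma(z)$. For every $f\in U$, we have $\langle f,y-p\rangle=0$ and $L(f)-L(z)=\mathrm{KL}(p\|\sigma(f))$. Also, $\mathrm{KL}(p\|q)\ge2\|p-q\|^2$ for any two predictors.*

In particular, $e_v=\mathrm{KL}(p^*\|p_v)$. The residual $y-p^*$ is orthogonal to the whole feature span. By convexity, a logit $z_v$ in the span of the inputs of $v$ is therefore that agent's output if and only if
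$$
\langle f,r_v\rangle=0\quad\text{for every input } f \text{ of } v. \tag{2}
$$

## 3 Upper Bounds

The analysis uses (2) and the following three inequalities.

**Lemma 3.1** (Residuals and Loss). *For every edge $u\to v$, we have $2\|r_u-r_v\|^2\le e_u-e_v$. For every agent $v$,*
$$
\langle z^*,r_v\rangle\ge e_v+2\|r_v\|^2,\qquad e_v\le\min\{\log 2,\;B^2/8\}.
$$

*Proof.* The first claim is Lemma 2.1 with $z=z_v$ and $f=z_u$. By (2), $\langle z_v,r_v\rangle=0$. Hence (1) gives
$$
\langle z^*,r_v\rangle=\langle z^*-z_v,\,p^*-p_v\rangle=\mathrm{KL}(p^*\|p_v)+\mathrm{KL}(p_v\|p^*)\ge e_v+2\|r_v\|^2 .
$$
Finally, $e_v\le L(0)-L(z^*)\le\log2$. Expanding around the minimizer and using $\sigma'\le1/4$ gives $L(0)-L(z^*)\le\|z^*\|^2/8\le B^2/8$. ∎

There is nothing to prove if $e_D=0$. For the rest of the section we assume $e_D>0$, so that $e_v\ge e_D>0$ for every $v$. Define
$$
h_v=\frac{B^2}{2e_v},\qquad \rho_v=\frac{B\,r_v}{e_v+2\|r_v\|^2}.
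$$
Our goal is to bound $h_D$ from below. By Lemma 3.1, $h_v\ge4$ and $h$ is nondecreasing along edges.

**Lemma 3.2** (Inversion).

1. *For every edge $u\to v$, we have $\|\rho_u-\rho_v\|^2\le h_v-h_u$.*
2. *For each feature $l$, let $\bar\rho_l$ be a convex combination of the vectors $\rho_v$ with $l\in S_v$. No ball of radius less than $1$ contains all the $\bar\rho_l$. In particular, no such ball contains the vectors $\rho_t$ of a window.*

*Proof.* For vectors $f,g$ and positive numbers $s,t$, expanding the squares shows
$$
\Big\|\frac fs-\frac gt\Big\|^2=\frac{\|f-g\|^2}{st}+\Big(\frac1t-\frac1s\Big)\Big(\frac{\|g\|^2}t-\frac{\|f\|^2}s\Big). \tag{3}
$$
Let $n_v=e_v+2\|r_v\|^2$ and $\kappa_v=2\|r_v\|^2/n_v\in[0,1)$, so that $B^2/(2n_v)=(1-\kappa_v)h_v$. Apply (3) to $r_u/n_u$ and $r_v/n_v$, and use $2\|r_u-r_v\|^2\le e_u-e_v$:
$$
\begin{aligned}
\|\rho_u-\rho_v\|^2&\le(1-\kappa_u)(1-\kappa_v)(h_v-h_u)+\big((1-\kappa_v)h_v-(1-\kappa_u)h_u\big)(\kappa_v-\kappa_u)\\
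&=(1-\kappa_v)(1+\kappa_v-2\kappa_u)(h_v-h_u)-h_u(\kappa_v-\kappa_u)^2\\
&\le(1-\kappa_v^2)(h_v-h_u).
\end{aligned}
$$
This proves part 1.

For part 2, suppose a ball with center $o$ and radius $R$ contains every $\bar\rho_l$. Projecting $o$ onto the convex hull of the $\rho_v$ does not increase its distance to any $\bar\rho_l$, so we may assume that $o$ lies in this hull. Lemma 3.1 gives $\langle z^*,\rho_v\rangle\ge B$ for every $v$, and (2) gives $\langle x_l,\bar\rho_l\rangle=0$. Thus
$$
B\le\langle z^*,o\rangle=\sum_l\alpha_l\langle x_l,o-\bar\rho_l\rangle\le BR .
$$
For a window, take $\bar\rho_l=\rho_t$, where $t$ is an agent of the window that observes $l$. ∎

Treating windows one at a time loses a constant factor on the bare path. The next lemma lets us use all observations of a feature together. Put $Q=\lfloor M^2/4\rfloor$ and $N=D-2M+2$.

**Lemma 3.3** (Balanced Weights). *Suppose $N\ge1$. To each set $T\subseteq[D]$ that meets every window, one can assign a probability vector $\mu_T$ supported on $T$ with the following property. For any two such sets $T,T'$ and any reals $f_1,\dots,f_D$,*
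$$
\Big(\sum_t(\mu_T(t)-\mu_{T'}(t))f_t\Big)^2\le\frac QN\sum_{t=1}^{D-1}(f_{t+1}-f_t)^2 .
$$

*Proof.* Let $X$ have the uniform law $\nu$ on the $N$ integers $M,\dots,D-M+1$. Then $\min T\le X\le\max T$. If $X\in T$, set $X_T=X$. Otherwise $X$ lies between consecutive elements $a<b$ of $T$, and we draw $X_T\in\{a,b\}$ with conditional mean $X$. Let $\mu_T$ be the law of $X_T$, and define
$$
P_T(t)=\mathbb E(t-X_T)_+-\mathbb E(t-X)_+\qquad(t\in\mathbb Z).
$$

Jensen's inequality gives $P_T\ge0$. Equality holds unless $t$ lies strictly between consecutive elements of $T$, because otherwise $s\mapsto(t-s)_+$ is affine on every gap $[a,b]$. Moreover,
$$
P_T(t+1)-2P_T(t)+P_T(t-1)=\mu_T(t)-\nu(t)\ge-1/N .
$$
On a gap $[a,b]$, the sequence $P_T(t)-(t-a)(b-t)/(2N)$ is therefore convex. It vanishes at both ends, so it is nonpositive. Since $b-a\le M$, we get $0\le P_T\le Q/(2N)$.

Let $P=P_T-P_{T'}$. It vanishes for $t\le1$ and for $t\ge D$, and its second difference is $\mu_T-\mu_{T'}$. Summation by parts gives
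$$
\sum_t(\mu_T(t)-\mu_{T'}(t))f_t=-\sum_{t=1}^{D-1}(P(t+1)-P(t))(f_{t+1}-f_t). \tag{4}
$$
Take $f=P$. Since $P_T$ vanishes on $T$ and $P_{T'}$ vanishes on $T'$,
$$
\sum_{t=1}^{D-1}(P(t+1)-P(t))^2=\sum_t\mu_{T'}(t)P_T(t)+\sum_t\mu_T(t)P_{T'}(t)\le\frac QN .
$$
Cauchy–Schwarz applied to (4) finishes the proof. ∎

For a general network we need the following parameter.

**Definition 3.4** (Energy). A *profile* is a map $\theta:V\to[-1,1]$ that takes both values $1$ and $-1$ on every window. Its *cost* is the maximum, over directed paths $\pi$ in $G$, of $\sum_{(u\to v)\in\pi}(\theta_u-\theta_v)^2$. The *energy* $\mathcal E(G,M)$ is the minimum cost of a profile.

**Lemma 3.5** (Rounding). *We have $1+\mathcal E(G,M)=O(\log^3M)\cdot h_D$, with an absolute implied constant.*

The proof rounds the vectors $\rho_v$ to a profile and appears in Appendix A. We can now prove the upper bounds.

**Theorem 3.6** (Global Convergence Rates). *Let $G$ contain an $M$-covered path $A_1,\dots,A_D$, and let the bounds of Section 2.1 hold.*

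*(a) For an absolute constant $C$,*
$$
e_D\le C\log^3\!M\cdot\frac{B^2}{1+\mathcal E(G,M)} .
$$

*(b) If $D\ge3$, then*
$$
e_D\le\frac{B^2\lfloor M^2/4\rfloor}{8(D-2)} .
$$

*(c) If the first agent of each block reaches every other agent of that block by a directed path with at most $H$ edges, then*
$$
e_D\le\frac{B^2HM}{2D} .
$$

*(d) If any two agents in a common window are joined by an edge, then*
$$
e_D\le\frac{B^2(M-1)}{8D} .
$$

*Proof.* Recall that $e_D=B^2/(2h_D)$. Part (a) is Lemma 3.5.

(b) We claim that $h_D\ge4+4N/Q$. This is clear if $N\le0$, so assume $N\ge1$. Let $T_l$ be the set of path agents that observe feature $l$, and put $\bar\rho_l=\sum_t\mu_{T_l}(t)\rho_t$.

Fix an orthonormal basis of the span of the $\rho_t$, and write coordinates as superscripts. Let $\beta_i=\sum_t(\rho^i_{t+1}-\rho^i_t)^2$. By Lemma 3.3, the numbers $\bar\rho^{\,i}_1,\dots,\bar\rho^{\,i}_d$ lie in an interval of length $\sqrt{Q\beta_i/N}$. Let $o^i$ be its midpoint. For every $l$, part 1 of Lemma 3.2 gives
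$$
\|o-\bar\rho_l\|^2\le\frac Q{4N}\sum_i\beta_i\le\frac Q{4N}(h_D-h_1).
$$
By part 2, the right side is at least $1$. Since $h_1\ge4$, the claim follows. Finally $Q\ge2M-4$, so $h_D\ge4(Q+N)/Q\ge4(D-2)/Q$.

(c) Let $s$ be the first agent of a block. By Lemma 3.2, some agent $t$ of the block has $\|\rho_t-\rho_s\|\ge1$. Cauchy–Schwarz along a path with at most $H$ edges gives $1\le H(h_t-h_s)$. Summing over blocks,
$$
h_D\ge4+\lfloor D/M\rfloor/H\ge D/(HM).
$$

(d) Consider a window $\{a,\dots,b\}$. The smallest ball containing its vectors has radius $R\ge1$. The center of a smallest enclosing ball is a convex combination $\sum_t\lambda_t\rho_t$ of the points on its boundary. Put $\Lambda_i=\sum_{t\le i}\lambda_t$. The variance identity gives
$$
1\le R^2=\sum_{s<t}\lambda_s\lambda_t\|\rho_s-\rho_t\|^2\le\sum_{s<t}\lambda_s\lambda_t(h_t-h_s)=\sum_{i=a}^{b-1}\Lambda_i(1-\Lambda_i)(h_{i+1}-h_i)\le\frac{h_b-h_a}4 .
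$$
There are $\lfloor (D-1)/(M-1)\rfloor$ windows that overlap only at endpoints. Hence $h_D\ge4+4\lfloor(D-1)/(M-1)\rfloor\ge4D/(M-1)$. ∎

## 4 Lower Bound Analysis

We now show that low energy forces slow learning on some instance. We first prescribe a logit for every agent. We then choose features for which these logits satisfy (2), so that the protocol produces them exactly.

### 4.1 Problem Construction

Fix $G$, $M$, $B>0$, and a profile $\theta$ of cost $\mathcal E=\mathcal E(G,M)$. Let $0<\eta\le\eta_0$. The absolute constants $\eta_0$ and $K$ are chosen in Lemma 4.1. Constants hidden in $O(\cdot)$ are absolute and do not depend on $K$.

**Data Distribution.** Put $m_0=1-2\eta$ and $m=\eta\min\{1,B^2\}$. The sample space consists of:

- a point $\mathsf a$ of mass $m_0$;
- a point $\mathsf b$ of mass $m$;
- a *rare point* $\omega_v$ of mass $\varepsilon<\eta/|V|$ for each agent $v$;
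- one point with the remaining mass, on which all logits are zero.

Let $z^*=\mathbf 1_{\mathsf b}$, and let $y=1$ with conditional probability $\sigma(z^*)$. The two main features are
$$
x_\pm=\pm\mathbf 1_{\mathsf a}+\mathbf 1_{\mathsf b}/B .
$$
Then $\|x_\pm\|^2=m_0+m/B^2\le1$ and $z^*=\frac B2(x_++x_-)$. The model is well specified, so $z^*$ remains the global minimizer when we add more features.

We call $\{\mathsf a,\mathsf b\}$ the *core*. A subscript $\mathrm c$ restricts an expectation to the core, without renormalizing.

**Target Losses.** Fix a topological order. Let $g_v$ be the largest cost of a directed path ending at $v$, plus $i/|V|$, where $i$ is the position of $v$ in the order. Then $g_D\le\mathcal E+1$, and $g_v-g_u>(\theta_u-\theta_v)^2$ on every edge $u\to v$. Define $\bar e_v\in(0,\eta m)$ by
$$
\frac1{\bar e_v}=\frac1{\eta m}+\frac{2(1+K\eta)\,g_v}{B^2}. \tag{5}
$$

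**Predictions on the Core.** For numbers $\vartheta\in[-1,1]$ and $J\in[0,2\eta m]$, consider the prediction
$$
p(\mathsf a)=\frac12+\frac{\vartheta J}{Bm_0},\qquad p(\mathsf b)=\sigma(1)-\frac Jm. \tag{6}
$$
Here $J/m\le2\eta$, and both $J/B$ and $J/B^2$ are at most $2\eta^2$. So the logit $z=\sigma^{-1}(p)$ satisfies
$$
z(\mathsf a)=O(J/B),\qquad z(\mathsf a)/B=O(\eta^2),\qquad z(\mathsf b)=1+O(\eta). \tag{7}
$$
Let $\Phi(\vartheta,J)=\mathbb E_{\mathrm c}[\mathrm{Ent}(p)-\mathrm{Ent}(p^*)]$. Then $\Phi(\vartheta,0)=0$, and
$$
\partial_J\Phi=z(\mathsf b)-\vartheta z(\mathsf a)/B=1+O(\eta),\qquad \partial_\vartheta\Phi=-Jz(\mathsf a)/B=O(J^2/B^2). \tag{8}
$$
For small $\eta_0$, there is thus a unique $J_v\in(0,2\eta m)$ with $\Phi(\theta_v,J_v)=\bar e_v$, and $J_v=(1+O(\eta))\bar e_v$.

Define $p_v$ on the core by (6) with $(\vartheta,J)=(\theta_v,J_v)$. As before, write $z_v=\sigma^{-1}(p_v)$ and $r_v=p^*-p_v$. Since $x_\pm$ vanish off the core,
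$$
\langle x_\pm,r_v\rangle=(1\mp\theta_v)J_v/B. \tag{9}
$$

### 4.2 Realizing the Prescribed Logits

Put $\Gamma_{vu}=\langle r_v,z_u\rangle_{\mathrm c}$. These numbers do not depend on $\varepsilon$. We will cancel them on the rare points, and the next lemma provides the room to do so.

**Lemma 4.1** (Slack on Edges). *There are absolute constants $K,\eta_0>0$ such that $\Gamma_{vu}>0$ for all $u,v$, and $\Gamma_{vu}<\Gamma_{uu}$ on every edge $u\to v$.*

*Proof.* By (6) and (7),
$$
\Gamma_{vu}=J_v\big(z_u(\mathsf b)-\theta_vz_u(\mathsf a)/B\big)=J_v(1+O(\eta))>0 .
$$
Fix an edge $u\to v$, and let $\delta=\bar e_u-\bar e_v>0$. Identity (1) gives
$$
\Gamma_{uu}-\Gamma_{vu}=\langle p_v-p_u,z_u\rangle_{\mathrm c}=\delta-\mathrm{KL}_{\mathrm c}(p_v\|p_u).
$$
We must show that this divergence is less than $\delta$.

Let $\gamma=J_v|\theta_u-\theta_v|/B$. By (5),
$$
\delta=\bar e_u\bar e_v\Big(\frac1{\bar e_v}-\frac1{\bar e_u}\Big)\ge\frac{2(1+K\eta)\,\bar e_v^2\,(\theta_u-\theta_v)^2}{B^2}.
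$$
Since $J_v=(1+O(\eta))\bar e_v$, it follows that
$$
2\gamma^2\le\frac{\delta}{1+K\eta}+O(\eta\delta). \tag{10}
$$
In particular, $\gamma\le\sqrt\delta$ for small $\eta_0$.

We have $\delta=\Phi(\theta_u,J_u)-\Phi(\theta_v,J_v)$. So (8) and the mean value theorem give $|J_u-J_v|=O(\delta+\gamma J_v/B)$. Now $\delta\le\eta m$, $J_v\le2\eta m$, and $\sqrt m/B\le\sqrt\eta$. Therefore
$$
|J_u-J_v|=O\big(\sqrt{\eta m\delta}\big),\qquad |J_u-J_v|/B=O\big(\eta\sqrt\delta\big).
$$
Substituting into (6),
$$
m_0|p_u(\mathsf a)-p_v(\mathsf a)|\le\gamma+O(\eta\sqrt\delta),\qquad m\,(p_u(\mathsf b)-p_v(\mathsf b))^2=O(\eta\delta).
$$

In (1) we have $\xi=\frac12+O(\eta)$ at $\mathsf a$ and $\xi=\sigma(1)+O(\eta)$ at $\mathsf b$. Together with (10), this gives
$$
\mathrm{KL}_{\mathrm c}(p_v\|p_u)\le2\gamma^2+O(\eta\delta)\le\Big(\frac1{1+K\eta}+C_1\eta\Big)\delta
$$
for an absolute constant $C_1$. Choose $K=2C_1$, and decrease $\eta_0$ so that $K\eta_0<1$. Then $1/(1+K\eta)<1-C_1\eta$, so the right side is less than $\delta$. ∎

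**Lemma 4.2** (Extension to the Rare Points). *For all sufficiently small $\varepsilon$, the logits $z_v$ extend to the rare points so that $\langle r_v,z_v\rangle=0$ for every $v$, $\langle r_v,z_u\rangle=0$ on every edge $u\to v$, and the residuals $r_v$ are linearly independent.*

*Proof.* Set $z_v(\omega_u)=0$ unless $u=v$ or $u$ is a parent of $v$. We choose the remaining values in topological order. Limits are taken as $\varepsilon\to0$, with everything else fixed. The induction maintains two properties: $z_v(\omega_u)$ stays bounded for $u\ne v$, and $\varepsilon z_v(\omega_v)\to2\Gamma_{vv}$.

Given $v$, process its parents $u$ in topological order. The logit $z_u$ vanishes at $\omega_w$ whenever $w$ comes after $u$. Hence
$$
\langle r_v,z_u\rangle=\Gamma_{vu}+\varepsilon\sum_{w\text{ before }u}r_v(\omega_w)z_u(\omega_w)+\varepsilon z_u(\omega_u)\,r_v(\omega_u).
$$
The middle term uses only values already chosen, and it tends to zero. Choose $r_v(\omega_u)$ to make the whole expression vanish. By Lemma 4.1,
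$$
r_v(\omega_u)\to-\frac{\Gamma_{vu}}{2\Gamma_{uu}}\in\Big(-\frac12,0\Big).
$$
On rare points $r_v=\frac12-\sigma(z_v)$. So for small $\varepsilon$ this choice defines a finite value $z_v(\omega_u)$, which stays bounded.

It remains to choose $t=z_v(\omega_v)$, which does not enter the equations just solved. The condition $\langle r_v,z_v\rangle=0$ reads
$$
\varepsilon\,t\,\big(\sigma(t)-\tfrac12\big)=\Gamma_{vv}+o(1),
$$
where the right side does not depend on $t$. For $t\ge0$, the left side increases from $0$ to $\infty$. Since $\Gamma_{vv}>0$, there is a solution $t>0$. It satisfies $t\to\infty$, and hence $\varepsilon t\to2\Gamma_{vv}$. This completes the induction.

The matrix $(r_v(\omega_u))_{v,u}$ is triangular with nonzero diagonal, so the residuals are linearly independent. ∎

We now make $z_v$ available to agent $v$. Adding it as a single feature would not work, because coverage would force many other agents to see it. We split it into two pieces, each useless to the other agents that receive it.

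**Lemma 4.3** (Features and Assignment). *There are $2|V|$ further features of norm at most $1$, and an allocation that makes the path $M$-covered, under which every agent $v$ outputs $z_v$.*

*Proof.* By linear independence, for each $v$ there is a function $f_v$ on the sample space with
$$
\langle f_v,r_w\rangle=\begin{cases}\langle z_v,r_w\rangle&\text{if } w \text{ is a path agent of odd index},\\ 0&\text{for every other agent } w.\end{cases}
$$
Put $f'_v=z_v-f_v$. Then $f_v$ is orthogonal to the residuals of all even path agents, and $f'_v$ to those of all odd path agents. Both are orthogonal to $r_v$, because $\langle z_v,r_v\rangle=0$.

Add every $f_v$ and $f'_v$ as a feature, scaled to have norm at most $1$. These features have coefficient zero in our representation of $z^*$. Allocate as follows:

- Agent $v$ observes $f_v$ and $f'_v$.
- Even path agents observe every $f_u$, and odd path agents observe every $f'_u$.
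- Agent $v$ observes $x_+$ if $\theta_v=1$, and $x_-$ if $\theta_v=-1$.

Each window contains both parities and both values $\pm1$ of $\theta$, so the path is $M$-covered.

Suppose inductively that the parents of $v$ output their prescribed logits. The logit $z_v=f_v+f'_v$ lies in the span of the inputs of $v$. Its residual is orthogonal to every input, by the choice of the $f_u$, by (9), and by Lemma 4.2. By (2), agent $v$ outputs $z_v$. ∎

### 4.3 Connection to Excess Loss

**Theorem 4.4** (Lower Bound for Every Network). *There are absolute constants $K,\eta_0>0$ such that, for all $G$, $M$, $B$ and all $0<\eta\le\eta_0$,*
$$
W(G,M,B)\ge\frac{B^2}{2(1+K\eta)\big(\mathcal E(G,M)+1\big)+\max\{1,B^2\}/\eta^2}.
$$

*Proof.* Use the instance of Lemma 4.3. By (1) and $\langle z_D,r_D\rangle=0$,
$$
e_D=\mathrm{KL}(p^*\|p_D)=\mathbb E[\mathrm{Ent}(p_D)-\mathrm{Ent}(p^*)]\ge\bar e_D-\varepsilon|V|\log2 .
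$$
Letting $\varepsilon\to0$ gives $W\ge\bar e_D$. Now use (5) and $g_D\le\mathcal E+1$. ∎

Combining this with Theorem 3.6 yields the results stated in the introduction.

**Corollary 4.5** (Worst-Case Rates). *Write $W=W(G,M,B)$ and $\mathcal E=\mathcal E(G,M)$. All constants below are absolute.*

1. *For every $G$,*
$$
c\min\Big\{1,\frac{B^2}{1+\mathcal E}\Big\}\le W\le C\log^3\!M\cdot\min\Big\{1,\frac{B^2}{1+\mathcal E}\Big\}.
$$
2. *Let $G$ be the path, together with any set of edges $s\to t$ with $t-s$ a positive multiple of $M$. As $D/(M^2\max\{1,B^2\})\to\infty$,*
$$
W=(1+o(1))\frac{B^2\lfloor M^2/4\rfloor}{8D}.
$$
3. *Let $G$ have vertex set $[D]$ and edges $s\to t$ for $1\le t-s\le w$, where $1\le w<M$. Then $W=\Theta(\min\{1,\,B^2,\,B^2M^2/(wD)\})$.*
4. *Every $G$ has $W=\Omega(\min\{1,B^2M/D\})$. This order is attained by the path with added edges from the first agent of each block to the rest of that block.*
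5. *As $D/(M\max\{1,B^2\})\to\infty$, every $G$ has $W\ge(1-o(1))B^2(M-1)/(8D)$. The complete DAG attains this value.*

*Proof.* Part 1 follows from Theorem 4.4 with $\eta=\eta_0$, Theorem 3.6(a), and $e_D\le\log2$.

For the asymptotic claims, suppose that $\mathcal E\le U$ and $U/\max\{1,B^2\}\to\infty$. Theorem 4.4 with $\eta=(\max\{1,B^2\}/U)^{1/3}$ gives
$$
W\ge(1-o(1))\frac{B^2}{2U}. \tag{11}
$$

For part 2, use the $M$-periodic profile that rises linearly from $-1$ to $1$ in $\lfloor M/2\rfloor$ steps and returns linearly in $\lceil M/2\rceil$ steps. One period costs $4/\lfloor M/2\rfloor+4/\lceil M/2\rceil=4M/Q$, and the added edges cost nothing. Hence $\mathcal E\le4(D+M)/Q$. Apply (11) and Theorem 3.6(b).

For part 3, the same profile changes by at most $6/M$ per step. An edge spanning $j\le w$ steps costs at most $36wj/M^2$, so $\mathcal E\le36wD/M^2$. Part 1 gives the lower bound. The upper bound follows from Lemma 3.1 and Theorem 3.6(c) with $H=\lceil(M-1)/w\rceil\le2M/w$.

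For parts 4 and 5, let $\theta$ alternate between $1$ and $-1$ along the path, in runs of length $M-1$. Every window contains both signs. For any agent $v$, let $\tau(v)$ be the largest index of a path agent that equals $v$ or has a directed path to $v$. Set $\tau(v)=1$ if there is none. Acyclicity gives $\tau(A_t)=t$, so we may extend the profile by $\theta_v=\theta_{\tau(v)}$.

The index $\tau$ is nondecreasing along edges. A directed path therefore changes sign at most $D/(M-1)$ times, and $\mathcal E\le4D/(M-1)$. Part 1 and (11) give the two lower bounds. They are matched by Theorem 3.6(c) with $H=1$ and by Theorem 3.6(d), respectively. ∎

## Impact Statement

This is a mathematical study of an existing learning protocol. It involves no data or deployed system, and we see no direct societal risk in its results.

## References

- Banerjee, A. V. A simple model of herd behavior. *Quarterly Journal of Economics*, 1992.
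- Bateni, M., Hadizadeh, Z., Hajiaghayi, M., JafariRaviz, M., and Taherijam, S. Networked information aggregation for binary classification. arXiv:2605.01082, 2026a.
- Bateni, M., Hadizadeh, Z., Hajiaghayi, M., JafariRaviz, M., and Taherijam, S. Optimal rates for agentic networked information aggregation. arXiv:2609.05318, 2026b.
- Bateni, M., Hadizadeh, Z., Hajiaghayi, M., JafariRaviz, M., and Taherijam, S. Optimal networks for agentic information aggregation. arXiv:2609.35537, 2026c.
- Beck, A. and Tetruashvili, L. On the convergence of block coordinate descent type methods. *SIAM Journal on Optimization*, 2013.
- Chacon, R. V. and Walsh, J. B. One-dimensional potential embedding. *Séminaire de Probabilités X*, 1976.
- DeGroot, M. H. Reaching a consensus. *Journal of the American Statistical Association*, 1974.
- Golub, B. and Jackson, M. O. Naïve learning in social networks and the wisdom of crowds. *American Economic Journal: Microeconomics*, 2010.
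- Kamri, Y., Hendrickx, J. M., and Glineur, F. On the worst-case analysis of cyclic coordinate-wise algorithms on smooth convex functions. arXiv:2211.17018, 2022.
- Kearns, M., Roth, A., and Ryu, E. Networked information aggregation via machine learning. *SODA*, 2026. arXiv:2507.09683.
- McShane, E. J. Extension of range of functions. *Bulletin of the AMS*, 1934.
- Pal, A. Optimal lower bounds for networked information aggregation. arXiv:2608.15472, 2026.
- Schoenberg, I. J. Metric spaces and positive definite functions. *Transactions of the AMS*, 1938.
- Taylor, A. B., Hendrickx, J. M., and Glineur, F. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 2017.

## A Omitted Proofs

### A.1 Proof of Lemma 3.5

We use two classical facts. The kernel $\exp(-s\|f-g\|^2)$ is positive semidefinite on a Hilbert space for every $s>0$ (Schoenberg, 1938). A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant (McShane, 1934).

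Let $k$ be the least integer with $(2/3)^k\le1/(8M^2)$, so $k=O(\log M)$. Put $\lambda=1/(2k+2)$. Group the agents into *slabs* according to the value of $\lfloor h_v/\lambda^2\rfloor$. Since $h$ is nondecreasing along edges, a directed path changes slab at most $h_D/\lambda^2$ times. The path agents of a slab form an interval.

By the proof of Theorem 3.6(c), $h$ grows by at least $1/M$ across any window. A slab therefore contains fewer than $M^2$ path agents. Call a window *inner* if it lies in one slab.

**Separated points in an inner window.** Let an inner window start at $s$. By Lemma 3.2, the distance $\|\rho_t-\rho_s\|$ starts at $0$, changes by less than $\lambda$ per step, and reaches at least $1$ within the window.

For $i=1,\dots,k$, let $t_i$ be the first index at which this distance is at least $2i\lambda$. The distance at $t_i$ is less than $(2i+1)\lambda<1$. So no $t_i$ is an endpoint of the window, and
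$$
\|\rho_{t_i}-\rho_{t_j}\|\ge|i-j|\lambda .
$$

**A function for each slab.** On the vectors $\rho_t$ of the slab's path agents, let $F$ be a centered Gaussian process with covariance $\exp(-4\|f-g\|^2/\lambda^2)$.

For an inner window, the covariance matrix of $F(\rho_{t_1}),\dots,F(\rho_{t_k})$ has unit diagonal. Its off-diagonal row sums are at most $2\sum_{j\ge1}e^{-4j^2}<0.04$, so its eigenvalues lie in $[0.96,1.04]$. The joint density is thus at most $(1.04/0.96)^{k/2}$ times that of $\mathcal N(0,1.04I_k)$. Hence
$$
\Pr\big[F(\rho_{t_i})<\tfrac14\text{ for all } i\big]\le(1.04/0.96)^{k/2}\,(0.6)^k\le(2/3)^k .
$$
The same bound holds for $-F$. By a union bound, with probability at least $3/4$, every inner window of the slab has some $t_i$ with $F(\rho_{t_i})\ge\frac14$ and some $t_j$ with $F(\rho_{t_j})\le-\frac14$.

The difference $F(f)-F(g)$ has variance at most $8\|f-g\|^2/\lambda^2$. Apply the Gaussian tail bound to the fewer than $M^4/2$ pairs of points. With probability at least $3/4$, the function $F$ is $\Lambda$-Lipschitz, where
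$$
\Lambda^2=16\log(4M^4)/\lambda^2=O(\log^3M).
$$

Fix an outcome with both properties, and extend $F$ to a $\Lambda$-Lipschitz function on the whole space. If the slab has no path agent, take $F=0$. For each agent $v$ of the slab, let $\theta_v$ be $4F(\rho_v)$ clipped to $[-1,1]$.

By Lemma 3.2, an edge $u\to v$ inside a slab costs at most $16\Lambda^2(h_v-h_u)$. An edge between slabs costs at most $4$. Every directed path therefore costs at most $(16\Lambda^2+4/\lambda^2)h_D$.

**The remaining windows.** For each path edge $t\to t+1$ that changes slab, reset $\theta_t=(-1)^t$ and $\theta_{t+1}=(-1)^{t+1}$. Every window that is not inner contains such an edge, so it now has both signs. Inner windows keep both signs, because only their endpoints can be reset. Thus $\theta$ is a profile.

At most $2h_D/\lambda^2$ agents are reset, and each adds at most $8$ to the cost of a directed path. We conclude that
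$$
\mathcal E(G,M)\le(16\Lambda^2+20/\lambda^2)\,h_D=O(\log^3M)\,h_D .
$$
Since $h_D\ge4$, the lemma follows. ∎

### A.2 Least Squares on the Complete DAG

**Proposition A.1.** *Let $G$ be the complete DAG on an $M$-covered path $A_1,\dots,A_D$, and let the agents minimize squared error. Suppose $\|x_l\|\le1$, and the global least-squares predictor is $f^*=\sum_l\alpha_lx_l$ with $\|\alpha\|_1\le B$. Then the excess squared error of $A_D$ is at most $B^2/\lfloor D/M\rfloor^2$.*

*Proof.* The prediction $f_t$ of agent $t$ is the orthogonal projection of $f^*$ onto the span of its inputs. Put $r_t=f^*-f_t$, and let $e_t=\|r_t\|^2$ be the excess error. Then $\langle f^*,r_t\rangle=e_t$, and $\|r_s-r_t\|^2=e_s-e_t$ for all $s<t$.

Assume $e_D>0$, and let $\rho_t=r_t/e_t$. Identity (3) gives $\|\rho_s-\rho_t\|^2=1/e_t-1/e_s$ for all $s<t$. By polarization, increments of $\rho$ over disjoint intervals are orthogonal.

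Let $s_j$ be the first agent of block $j$. Given a feature $l$, let $t_j$ be an agent of block $j$ that observes it, so that $\langle x_l,\rho_{t_j}\rangle=0$. Then
$$
\Big\langle x_l,\sum_j\rho_{s_j}\Big\rangle^2\le\Big\|\sum_j(\rho_{s_j}-\rho_{t_j})\Big\|^2=\sum_j\Big(\frac1{e_{t_j}}-\frac1{e_{s_j}}\Big)\le\frac1{e_D}.
$$
Since $\langle f^*,\rho_t\rangle=1$ for every $t$, we obtain
$$
\lfloor D/M\rfloor=\sum_l\alpha_l\Big\langle x_l,\sum_j\rho_{s_j}\Big\rangle\le \frac{B}{\sqrt{e_D}}. \qquad ∎
$$
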